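# Sharp summability conditions for the q-superlinear convergence of DFP- and BFGS-related collinear scaling algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariyawansa (1990) proved that the direct iterates of his DFP- and BFGS-related collinear scaling algorithms converge q-superlinearly to a strong local minimizer $x_*$ when the Hessian is Lipschitz continuous and $\sum\|x_k-x_*\|<\infty$. We study how far these hypotheses can be weakened. With a Lipschitz Hessian, the BFGS-related iteration needs only $x_k\to x_*$. For the DFP-related iteration, in every dimension $n\ge2$, the condition $\sum\|x_k-x_*\|^p<\infty$ suffices if and only if $p\le2$, and no $p$ suffices if the Hessian is merely Hölder continuous. If the third derivatives are Hölder continuous with exponent $\alpha<1$, then $p$ cannot exceed $2(1+\alpha)/(1-\alpha)$. For $n=2$ this bound is exact, and for $n=2$, $\alpha=1$ convergence alone suffices. Our sublinear examples are strongly convex, and their steps satisfy the strong Wolfe conditions with any constants $\kappa_1<3/4$, $\kappa_2>1/2$.

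*Key words:* Collinear scalings, conic approximations, DFP and BFGS methods, q-superlinear convergence, counterexamples.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have a strong local minimizer $x_*$, so that $f'(x_*)=0$ and $f''(x_*)$ is positive definite. Suppose that a secant method produces a sequence $x_k\to x_*$. Proofs that the convergence is q-superlinear commonly require a further hypothesis of the form
$$\sum_k\|x_k-x_*\|^p<\infty. \tag{1.1}$$
We ask which exponents $p$ can be used for collinear scaling algorithms.

These algorithms originate with Davidon [6] and Sorensen [10]. They replace the quadratic model of a quasi-Newton method by a conic model that also interpolates function values. Ariyawansa [1] derived a DFP generalizer and a BFGS generalizer. He proved that the direct iterates of both converge q-superlinearly if $f''$ is Lipschitz continuous and (1.1) holds with $p=1$ [1, Theorems 4.4 and 4.6]. A theme of [1] is that the two analyses are dual to one another, like those of Dennis and Moré [7] for the classical methods. The local theory was extended to other Broyden updates in [3]. An analogue of the global theorem of Byrd, Nocedal and Yuan [5], a theorem that excludes DFP, was obtained in [2].

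For the classical DFP method, Powell [9] showed how slowly a large erroneous eigenvalue is corrected on a quadratic. Recently Liu, Wang, Wen, Yuan and Zhang [8] constructed nonconvergent DFP sequences with strong Wolfe steps, on strongly convex functions whose Hessians are Hölder continuous of any exponent below one. They also proved that in two variables a locally Lipschitz Hessian forces convergence. Thus in the plane, under the smoothness assumed in [1], the classical method admits no such example.

We show that the DFP generalizer does, and that the duality of [1] ends once (1.1) is weakened. With a Lipschitz Hessian, the BFGS generalizer does not need (1.1) at all (Theorem 3.2). For the DFP generalizer and $n\ge 2$, the results are as follows.

| Smoothness of $f$ | When a convergent sequence must be q-superlinear | Dimension |
|---|---|---|
| $f''$ Hölder, exponent $<1$ | (1.1) is insufficient for every $p$ | all $n\ge2$ |
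| $f''$ Lipschitz | (1.1) suffices exactly for $p\le2$ | all $n\ge2$ |
| $f'''$ Hölder, exponent $\alpha<1$ | (1.1) suffices exactly for $p\le\frac{2(1+\alpha)}{1-\alpha}$ | necessity for $n\ge2$, sufficiency for $n=2$ |
| $f'''$ Lipschitz | always | $n=2$ |

In particular, under the smoothness assumption of [1] the error can be of exact order $k^{-1/2}$. We also give a nonconvergent sequence with strong Wolfe steps, on a strongly convex function of two variables whose third derivatives are Hölder continuous of any prescribed exponent below one. On this function the classical DFP method with Wolfe steps converges from every start, by [8, Theorem 2]. The examples begin with ill-conditioned matrices, so they are consistent with the local theorem [1, Theorem 3.9]. We do not determine the exact exponent for $n\ge3$ in the last two rows of the table.

Section 2 collects identities. Section 3 treats Lipschitz Hessians by adapting the potential of Byrd and Nocedal [4]. Section 4 contains the examples. They exploit the slow regime of [9] and, like those of [8], are realized by adding local corrections to a quadratic along a winding sequence. The new mechanism is the effect of the conic parameter $\gamma_k$ on the secant vector, which makes the direction of that vector depend on third derivatives. Section 5 proves the matching bound in two variables.

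## 2. The two iterations and some identities

Write $f_k=f(x_k)$, $g_k=f'(x_k)$ and $y_k=g_{k+1}-g_k$. Iterations 3.1 and 3.2 of [1] start from $x_0$, $h_0$ and a positive definite $H_0$, and compute
$$\begin{gathered}
\lambda_k=\frac1{1-h_k^TH_kg_k},\qquad s_k=-\lambda_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\\
P_k=-g_k^Ts_k,\qquad N_k=-g_{k+1}^Ts_k,\qquad \rho_k=\sqrt{(f_k-f_{k+1})^2-P_kN_k},\\
\gamma_k=\frac{P_k}{f_k-f_{k+1}+\rho_k},\qquad r_k=g_{k+1}-\gamma_k^{-2}g_k,\qquad h_{k+1}=\frac{\gamma_k-1}{\gamma_kP_k}\,g_k .
\end{gathered}\tag{2.1}$$
They differ in the update of $H_k=B_k^{-1}$.

**Iteration 2.1** (DFP generalizer). Use (2.1) with
$$H_{k+1}=K_k+\gamma_k\frac{s_ks_k^T}{s_k^Tr_k},\qquad K_k:=H_k-\frac{H_kr_kr_k^TH_k}{r_k^TH_kr_k}.$$

**Iteration 2.2** (BFGS generalizer). Use (2.1) with
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{r_kr_k^T}{\gamma_ks_k^Tr_k}.$$

A *run* is an infinite sequence generated by either iteration in which $g_k\ne0$, $\rho_k>0$, and no denominator vanishes. Setting $\gamma_k\equiv1$ and $h_k\equiv0$ gives the classical methods with unit steps.

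**Definition 2.3.** For $0<\nu\le1$, $f$ is of *class $\nu$* if $f''$ is Hölder continuous with exponent $\nu$. For $1<\nu\le2$, $f$ is of class $\nu$ if $f'''$ is Hölder continuous with exponent $\nu-1$.

Assumption 3.4 of [1] says that $f$ is of class 1 near a strong local minimizer. In what follows we often omit the subscript $k$ and write $+$ for $k+1$.

**Lemma 2.4.** (i) *In a run, $\gamma s^Tr=2\rho$, so every $H_k$ is positive definite, and*
$$f_k-f_{k+1}=\tfrac12(\gamma N+P/\gamma)=\tfrac12(N+P)+\tfrac12(\gamma-1)(N-P/\gamma). \tag{2.2}$$
*Conversely, suppose that $P>0$ and that a number $\gamma>0$ satisfies (2.2) and $s^T(g_+-\gamma^{-2}g)>0$. Then (2.1) returns this $\gamma$, with $\rho>0$.*

(ii) *For Iteration 2.1, with $Q:=g_+^TKg_+$,*
$$\frac1{\lambda_+}=1+(1-\gamma)\Big(\frac{\gamma Q}{P}+\frac{N}{s^Tr}\Big),\qquad 0\le Q\le\gamma^{-4}\frac P\lambda. \tag{2.3}$$

**Proof.** Put $\Delta=f_k-f_{k+1}$. Since $(\Delta+\rho)(\Delta-\rho)=PN$, we have $P/\gamma=\Delta+\rho$ and $\gamma N=\Delta-\rho$. Also $\gamma s^Tr=P/\gamma-\gamma N$. This proves the first part of (i). Conversely, (2.2) gives $\Delta^2-PN=\frac14(P/\gamma-\gamma N)^2$, and hence $\Delta+\rho=P/\gamma$.

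For (ii), $Kr=0$ gives $Kg=\gamma^2Kg_+$. Therefore $g^TH_+g_+=\gamma^2Q+\gamma PN/s^Tr$. Substitute this in $1/\lambda_+=1-h_+^TH_+g_+$. Finally, $Q=\gamma^{-4}g^TKg\le\gamma^{-4}g^THg=\gamma^{-4}P/\lambda$. □

Now let $n=2$, and let $v^\perp$ denote $v$ rotated counterclockwise through $\pi/2$. Write $s_k=\ell_kt_k$, where $t_k$ is a unit vector and $\ell_k$ may have either sign. Define $a_k,d_k,\mu_k,\eta_k,\beta_k,\varphi_k$ by
$$\begin{gathered}g_{k+1}=-a_kt_k+d_kt_k^\perp,\qquad r_k=\mu_k\ell_k(t_k+\eta_kt_k^\perp),\qquad\beta_k=\gamma_k/\mu_k,\\ t_k=\cos\varphi_k\,t_{k-1}-\sin\varphi_k\,t_{k-1}^\perp .\end{gathered}$$
In Iteration 2.1 the matrix $K_k$ is positive semidefinite, and its kernel is spanned by $r_k$. Hence for some $\varepsilon_k>0$,
$$H_{k+1}=\beta\,tt^T+\varepsilon\,(t^\perp-\eta t)(t^\perp-\eta t)^T. \tag{2.4}$$
In particular $\det H_{k+1}=\beta\varepsilon$, $Q=\varepsilon(d+\eta a)^2$ and $N/s^Tr=a/(\mu\ell)$.

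**Lemma 2.5.** *For Iteration 2.1 with $n=2$, and with $\varphi=\varphi_{k+1}$,*
$$\ell_+\sin\varphi=\lambda_+\varepsilon(d+\eta a),\qquad \ell_+\cos\varphi=\lambda_+[\beta a+\varepsilon\eta(d+\eta a)], \tag{2.5}$$
$$a_+=a\cos\varphi+d\sin\varphi-y_+^Tt_+,\qquad d_+=d\cos\varphi-a\sin\varphi+y_+^Tt_+^\perp, \tag{2.6}$$
$$\frac1{\varepsilon_+}=\frac{(\cos\varphi+\eta_+\sin\varphi)^2}{\varepsilon}+\frac{[(1+\eta\eta_+)\sin\varphi-(\eta_+-\eta)\cos\varphi]^2}{\beta}. \tag{2.7}$$

**Proof.** Equations (2.5) are the components of $s_+=-\lambda_+H_+g_+$, and (2.6) are those of $g_{k+2}=g_+ + y_+$. For (2.7), insert (2.4) into the determinant formula
$$\det H_{k+2}=\det H_{k+1}\cdot\frac{\gamma_+s_+^Tr_+}{r_+^TH_{k+1}r_+}. \qquad □$$

## 3. Q-superlinear convergence when the Hessian is Lipschitz continuous

Throughout this section $f$ is of class 1 near a strong local minimizer $x_*$, and $\{x_k\}$ is a run converging to $x_*$. Both iterations are affine invariant, so we assume $x_*=0$, $f(0)=0$ and $f''(0)=I$. Estimates are asserted for large $k$, and $C,c$ denote positive constants independent of $k$.

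Put $\sigma_k=\max\{\|x_k\|,\|x_{k+1}\|\}$. Lemmas 3.5 and 3.6 of [1] state, in this normalization, that
$$|\gamma_k-1|\le C\|s_k\|,\qquad\|r_k-\gamma_ks_k\|\le C\sigma_k\|s_k\|. \tag{3.1}$$
Let $e_k=\|s_k-B_ks_k/\lambda_k\|/\|s_k\|$. Since $g_{k+1}=s_k-B_ks_k/\lambda_k+O(\sigma_k\|s_k\|)$, we have
$$\|x_{k+1}\|\le C(e_k+\sigma_k)(\|x_k\|+\|x_{k+1}\|). \tag{3.2}$$
Thus $\|x_{k+1}\|\le\|x_k\|/3$ when $e_k$ is small enough, and $e_k\to0$ implies q-superlinear convergence.

Following [4], let $\psi(M)=\operatorname{tr}M-\ln\det M\ge n$ for positive definite $M$. An upper bound on $\psi(M)$ bounds both $M$ and $M^{-1}$. For vectors with $\omega:=v^Tw/\|v\|^2>0$, put
$$D(v,w)=\frac{\|w\|^2}{v^Tw}-1-\ln\omega=\frac{\|w-\omega v\|^2}{\omega\|v\|^2}+(\omega-1-\ln\omega)\ge0 .$$
The second form shows that $D(v,w)\to0$ implies $\|w-v\|/\|v\|\to0$.

**Lemma 3.1.** *Put $(M_k,D_k)=(H_k,D(r_k,H_kr_k))$ for Iteration 2.1, and $(M_k,D_k)=(B_k,D(s_k,B_ks_k))$ for Iteration 2.2. Then*
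$$\psi(M_{k+1})\le\psi(M_k)-D_k+C\sigma_k^2. \tag{3.3}$$

**Proof.** Both updates have the form $M_+=M-Mvv^TM/v^TMv+ww^T/v^Tw$, where $\{v,w\}=\{r_k,\gamma_ks_k\}$. Taking traces and determinants gives $\psi(M_+)=\psi(M)-D(v,Mv)+D(v,w)$. By (3.1) and the second form of $D$, we have $D(v,w)=O(\sigma_k^2)$. □

**Theorem 3.2.** *Let $f$ be of class 1 near a strong local minimizer $x_*$. Every run of Iteration 2.2 that converges to $x_*$ does so q-superlinearly.*

**Proof.** Let $\omega_k=s_k^TB_ks_k/\|s_k\|^2$, and let $\theta_k$ be the angle between $s_k$ and $B_ks_k$. Then $D_k=\omega_k/\cos^2\theta_k-1-\ln\omega_k$, which gives
$$1/\cos\theta_k\le e^{D_k/2},\qquad 1/\omega_k\le e^{1+D_k}.$$
By (3.1), $\|h_k\|\le C/\cos\theta_{k-1}$. Since $\lambda_k=1-h_k^Ts_k$ and $\omega_k\|s_k\|\le|\lambda_k|\|g_k\|$, we obtain
$$|\lambda_k-1|\le C\sigma_ke^{D_{k-1}/2},\qquad\|s_k\|\le Ce^{D_k+D_{k-1}}\|x_k\|.$$
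If $D_k+D_{k-1}$ is below a fixed small constant, the first estimate and (3.2) give $\|x_{k+1}\|\le\|x_k\|/3$. Otherwise we use the second estimate. In both cases
$$\ln(\|x_{k+1}\|/\|x_k\|)\le-1+C(D_k+D_{k-1}).$$
Since $\sigma_k\to0$, (3.3) gives $\sum_{j\le k}D_j=o(k)$. Hence $\|x_k\|\le e^{-k+o(k)}$. Now (3.3) gives $\sum D_k<\infty$, so $\lambda_k\to1$ and $e_k\to0$. □

**Lemma 3.3.** *For Iteration 2.1, $\lambda_k\to1$. If moreover $\{B_k\}$ is bounded, the convergence is q-superlinear.*

**Proof.** By (2.3) and (3.1), $|1/\lambda_{k+1}-1|\le C\sigma_k(1+1/|\lambda_k|)$. Since $\sigma_k\to0$, the sequence $1/\lambda_k$ is bounded and then tends to 1.

Suppose that $\{B_k\}$ is bounded. We have
$$\|B_ks_k-s_k\|\le\|B_k\|\,\|H_kr_k-r_k\|+(\|B_k\|+1)\|s_k-r_k\|.$$
So there is $D_*>0$ such that $D_k\le D_*$ implies $\|x_{k+1}\|\le\|x_k\|/3$. With $C$ as in (3.3), the positive quantity $\psi(H_k)+2C\|x_k\|^2$ does not increase at such a step. At any other step it falls by at least $D_*/2$. There are therefore only finitely many other steps. It follows that $\sum\sigma_k^2<\infty$, so $D_k\to0$ and $e_k\to0$. □

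**Theorem 3.4.** *Let $f$ be of class 1 near a strong local minimizer $x_*$. Every run of Iteration 2.1 satisfying (1.1) with $p=2$ converges q-superlinearly.*

**Proof.** By (3.3), $\psi(H_k)$ is bounded, and hence so is $B_k$. Apply Lemma 3.3. □

## 4. Slow convergence and nonconvergence of the DFP generalizer

We work in the plane. To pass to $n>2$, add half the squared norm of the other variables to $f$, start those variables at zero, and extend the initial matrix by an identity block.

Each construction has three stages. First we prescribe the gradients and the numbers $\gamma_k$, and let the remaining formulae of Iteration 2.1 generate the steps. Next we define the function values by (2.2). Finally we interpolate these data. By Lemma 2.4(i), the result is a run.

Fix a smooth function $\chi$ that equals 1 on $\|x\|\le\frac12$ and is supported in the open unit ball.

**Lemma 4.1.** *Let the balls with centers $z_i$ and radii $R_i\to0$ be disjoint and exclude the origin. Let $L_i$ be affine, with $|L_i(z_i)|\le u_iR_i^2$ and $\|L_i'\|\le u_iR_i$. If $0<\nu<2$ and $\sup u_i/R_i^\nu<\infty$, then*
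$$F(x)=\sum_iL_i(x)\,\chi((x-z_i)/R_i)$$
*is of class $\nu$ on $\mathbb R^2$. Moreover $F'(0)=0$ and $\|F''\|\le C\sup u_i$, where $C$ depends only on $\chi$.*

**Proof.** The $j$th derivative of the $i$th term is $O(u_iR_i^{2-j})$. Let $j=2$ if $\nu\le1$, and $j=3$ otherwise. The derivatives up to order $j$ tend uniformly to zero as $i\to\infty$ and have disjoint supports, so the series converges in $C^j$. The $j$th derivative of each term has Hölder constant $O(u_i/R_i^\nu)$ for the exponent $\nu+2-j$. At most two terms contribute to a difference between two points. □

The next lemma constructs a spiral along which the small eigenvalue of $H_k$ keeps decreasing.

**Lemma 4.2.** *Fix $\theta>0$ and $\frac12<b\le1$. Put $\delta_k=\sqrt{\varepsilon_k}$ and $u_k=\varepsilon_k+\theta\varepsilon_k^b$. For every sufficiently small $\varepsilon_0$ there are sequences $x_k$, $\gamma_k$ and $g_k=x_k+w_kx_k^\perp$ with the following properties. For $k\ge1$ they obey all formulae of Iteration 2.1 except those defining $\rho_k$ and $\gamma_k$, with $h_1=0$, $\lambda_k>0$, $d_k>0$ and $s_k^Tr_k>0$. Moreover*
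$$\begin{gathered}
a_k,\ \ell_k=\delta_kd_k(1+O(u_k)),\qquad\gamma_k-1=\tfrac14u_k+O(u_k^2),\qquad w_k,\ w_{k+1}=u_k\delta_k(\tfrac18+O(u_k)),\\
\varepsilon_{k+1}=\varepsilon_k(1-\theta\varepsilon_k^b+O(u_k^2)),\qquad d_{k+1}=d_k(1-\tfrac32\varepsilon_k+O(u_k\varepsilon_k)).
\end{gathered}\tag{4.1}$$
*The implied constants do not depend on $k$ or $\varepsilon_0$.*

**Proof.** Regard $u$ and $\delta$ as functions of $\varepsilon$. Note that $\varepsilon\le u$ and that $u/\delta\to0$ as $\varepsilon\to0$. Put
$$V(\varepsilon)=\tfrac{31}8u-\tfrac12\varepsilon,\qquad\Omega(\varepsilon)=\tfrac18u\delta,\qquad z=\gamma-1 .$$
We maintain by induction that $a,d,\ell>0$ and
$$|z|\le u,\qquad\ln\frac{a^2}{\varepsilon d^2}=V(\varepsilon)-27z,\qquad\Big|\ln\frac{\ell}{\delta d}\Big|\le10u, \tag{4.2}$$
$$|w_+-\Omega(\varepsilon)|\le u^2\delta,\qquad|w_+-w|\le2u^2\delta. \tag{4.3}$$

To begin, choose any unit vector $t_0$, and take $z_0=0$, $d_0=1$, $\ell_0=\delta_0$ and $w_0=w_1=\Omega(\varepsilon_0)$. Determine $a_0$ from (4.2). These data determine $g_1$, $x_1$, $x_0$, $g_0$ and $r_0$. Define $H_1$ by (2.4) and put $h_1=0$.

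Assume (4.2) and (4.3) at index $k$. Then $a$ and $\ell$ are $\delta d(1+O(u))$, and
$$y=s+ws^\perp+(w_+-w)x_+^\perp=\ell\,[(1+O(u^2))t+O(u\delta)t^\perp]. \tag{4.4}$$
Since $r=y+(2z+O(u^2))g$ and $g=g_+-y$, we find
$$\mu=1-4z+O(u^2),\qquad\beta=1+5z+O(u^2),\qquad\delta\eta=2z+O(u^2). \tag{4.5}$$
Also $Q/P=\frac12+O(u)$ and $N/s^Tr=1+O(u)$. Thus (2.3) gives $\lambda_+=1+\frac32z+O(u^2)$.

Take $\ell_+>0$. By (2.5),
$$\ell_+\sin\varphi=\varepsilon d\,(1+\tfrac72z+O(u^2)),\qquad\ell_+\cos\varphi=a\,(1+\tfrac{17}2z+O(u^2)).$$
It follows that $\cos\varphi=1-\frac12\varepsilon+O(u\varepsilon)$ and
$$\sin\varphi=\frac{\varepsilon d}a\,(1-5z-\tfrac12\varepsilon+O(u^2)),\qquad\ell_+=a\,(1+\tfrac{17}2z+\tfrac12\varepsilon+O(u^2)).$$

Set $w_{k+2}=\Omega(\varepsilon)$. By (4.3), estimate (4.4) also holds for $y_+$ in the frame $t_+,t_+^\perp$. Hence (2.6) gives
$$a_+=\frac{\varepsilon d^2}a\,(1-\tfrac{27}2z-\tfrac32\varepsilon+O(u^2)),\qquad d_+=d\,(1-\tfrac32\varepsilon+O(u\varepsilon)).$$
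Combining these with the equation in (4.2), we obtain
$$\ln\frac{a_+^2}{\varepsilon d_+^2}=-V(\varepsilon)+O(u^2). \tag{4.6}$$

It remains to choose $z_+$, on which $a_+$ and $d_+$ do not depend. For $z_+\in[0,u/2]$, the computation leading to (4.5) gives $\mu_+=1+O(u)$ and $\delta\eta_+=2z_++O(u^2)$. The last term of (2.7) is $O(u^2/\varepsilon)$, so
$$\ln(\varepsilon_+/\varepsilon)=\varepsilon-4z_++O(u^2).$$
Since $2V+\varepsilon=\frac{31}4u$, it follows from (4.6) that
$$\ln\frac{a_+^2}{\varepsilon_+d_+^2}-V(\varepsilon_+)+27z_+=31\,(z_+-\tfrac14u)+O(u^2).$$
The left side is continuous in $z_+$, so it has a zero $z_+=\frac14u+O(u^2)$. We choose such a zero. The first two conditions of (4.2) then hold at $k+1$, and
$$\ln(\varepsilon_+/\varepsilon)=-\theta\varepsilon^b+O(u^2)\in[-2u,0).$$

For the third condition, we have
$$\ln\frac{\ell_+}{\delta_+d_+}=\tfrac12V-5z+2\varepsilon+\tfrac12\theta\varepsilon^b+O(u^2).$$
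Its absolute value is at most $9u+O(u^2)\le10u_+$.

Finally, $0\le\varepsilon\Omega'/\Omega\le\frac32$, so $|\Omega(\varepsilon)-\Omega(\varepsilon_+)|\le\frac38u^2\delta\le u_+^2\delta_+$. Also $|w_{k+2}-w_{k+1}|\le u^2\delta\le2u_+^2\delta_+$. This proves (4.3) at $k+1$.

Each error constant above depends only on $\theta$, $b$ and the numerical constants in (4.2) and (4.3). A single smallness condition on $\varepsilon_0$ therefore closes the induction, and (4.1) follows. □

Recall the strong Wolfe conditions, with constants $0<\kappa_1<\kappa_2<1$:
$$f_k-f_{k+1}\ge\kappa_1P_k,\qquad|N_k|\le\kappa_2P_k. \tag{4.7}$$
We write $\asymp$ for two-sided bounds with positive constants, and number the runs in this section from $k=1$.

**Theorem 4.3.** *Let $n\ge2$, $1\le\nu<2$, $\kappa_1<\frac34$ and $\kappa_2>\frac12$. For each of the following behaviors there are a function $f$ of class $\nu$ on $\mathbb R^n$, with $\frac12I\le f''\le\frac32I$ and minimizer $0$, and a run of Iteration 2.1 that exhibits it:*

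(i) *$\|x_k\|\asymp k^{-\zeta}$, for any prescribed $\zeta$ with $0<\zeta\le(2-\nu)/(2\nu)$;*

(ii) *$\|x_k\|$ tends to a positive limit.*

*The run has $h_1=0$, and every step satisfies $\lambda_k>0$ and (4.7).*

**Proof.** Use Lemma 4.2. For (i) take $b=1$ and $\theta=3/(2\zeta)$. For (ii) take $b=\max\{\nu/2,3/4\}$ and $\theta=1$.

*Rates.* By (4.1), $\varepsilon_{k+1}^{-b}=\varepsilon_k^{-b}+b\theta+O(\varepsilon_k^b)$. Hence $\varepsilon_k^{-b}=b\theta k+O(\ln k)$ and $u_k\asymp1/k$. In case (i), $\varepsilon_k=1/(\theta k)+O(k^{-2}\ln k)$, so $d_k\asymp k^{-\zeta}$. In case (ii), $\sum\varepsilon_k<\infty$, so $d_k$ has a positive limit. Both $\|x_k\|$ and $\|x_{k+1}\|$ equal $d_k(1+O(\varepsilon_k))$.

*Function values.* From $g_k=x_k+w_kx_k^\perp$ and (4.1),
$$\begin{aligned}\tfrac12(N+P)&=\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2+\tfrac12(w+w_+)\,\ell\,x_+^Tt^\perp\\&=\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2+\tfrac18u\varepsilon d^2+O(u^2\varepsilon d^2).\end{aligned}$$
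On the other hand,
$$\tfrac12(\gamma-1)(N-P/\gamma)=-\tfrac18u\varepsilon d^2+O(u^2\varepsilon d^2).$$
The two terms of order $u\varepsilon d^2$ cancel. So (2.2) holds with $f_k=\frac12\|x_k\|^2+c_k$ provided that $c_k-c_{k+1}$ takes a specified value of size $O(u_k^2\varepsilon_kd_k^2)$.

We have $u_i-u_{i+1}\ge cu_i^2$, and $\varepsilon_id_i^2$ decreases. The solution with $c_k\to0$ therefore satisfies $c_k=O(u_k\varepsilon_kd_k^2)$. Furthermore, $N/P=\frac12+O(u)$ and $(f_k-f_{k+1})/P=\frac34+O(u)$. This gives (4.7) when $\varepsilon_0$ is small.

*Separation.* The polar angle advances clockwise by $\delta_k(1+O(u_k))$ from $x_k$ to $x_{k+1}$. Let $m=\lceil1/\delta_k\rceil$. Since $mu_k$ is uniformly small, $\varepsilon_i/\varepsilon_k$ is close to 1 for $k\le i\le k+m$.

For $k<i\le k+m$, the angle between $x_i$ and $x_k$ thus lies in $[\delta_k/2,2]$. For $i>k+m$, (4.1) gives $\|x_i\|\le d_{k+m}(1+O(\varepsilon_k))\le d_k(1-\delta_k)$. In both cases $\|x_i-x_k\|\ge\delta_kd_k/3$. The balls with centers $x_k$ and radii $R_k=\delta_kd_k/8$ are therefore disjoint, and they exclude the origin.

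*Interpolation.* Apply Lemma 4.1 with $L_k(x)=c_k+w_k(x_k^\perp)^T(x-x_k)$. Here $c_k=O(u_kR_k^2)$ and $w_k\|x_k\|=O(u_kR_k)$. In cases (i) and (ii) respectively,
$$u_k/R_k^\nu\asymp k^{-1+\nu(\zeta+1/2)}\qquad\text{and}\qquad u_k/R_k^\nu\asymp k^{-1+\nu/(2b)} .$$
Both are bounded. Thus $f=\frac12\|x\|^2+F$ is of class $\nu$ and interpolates the data. For small $\varepsilon_0$ it satisfies $\|f''-I\|\le\frac12$. □

With $\nu=1$ and $\zeta=\frac12$, the run satisfies (1.1) for every $p>2$. The exponent in Theorem 3.4 is therefore exact. Note also that a line search cannot prevent this behavior if it tries the direct iterate first, as [1] recommends, and accepts it whenever $\rho_k>0$ and (4.7) hold.

For the classical DFP method, a Hölder continuous Hessian is enough for linear convergence to imply superlinear convergence [7]. The next theorem shows that this fails for the DFP generalizer.

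**Theorem 4.4.** *Let $n\ge2$ and $0<\nu<1$. There are a function $f$ of class $\nu$ on $\mathbb R^n$, with $\frac12I\le f''\le\frac32I$ and minimizer $0$, and a run of Iteration 2.1 such that $\|x_k\|\asymp q^k$ for some $q\in(0,1)$. Every step satisfies $\lambda_k>0$ and $f_k-f_{k+1}\ge P_k/4$.*

**Proof.** Fix $\phi>0$ so small that $\vartheta:=16/(25\cos^2\phi)<1$ and $\vartheta^{1-\nu}\le\cos^\nu\phi$. Constants below may depend on $\phi$. Call an index *ready* if
$$\gamma=1,\qquad\eta=0,\qquad|\beta-1|\le\tfrac12,\qquad d>0,\qquad\beta a=\varepsilon d\cot\phi .$$
Start with $h_1=0$ and with $g_1,H_1$ corresponding to a ready index with $d=\beta=1$ and $\varepsilon$ small. We pass from a ready index, with values $\varepsilon$ and $d$, to another ready index in three steps. Primes refer to these steps.

*First step.* By (2.5), this step turns through $\phi$ and has length $\ell'=\varepsilon d/\sin\phi$. Take $y=s$, and choose $\gamma$ so that $1-\gamma^{-2}=\ell'^2/(5P)$. Since $P=\ell'd(\sin\phi+O(\varepsilon))$, we have $\gamma=1+O(\varepsilon)$ and
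$$\mu'=\tfrac45,\qquad\eta'=\tfrac14\cot\phi+O(\varepsilon),\qquad a'=d(\sin\phi+O(\varepsilon)),\qquad d'=d(\cos\phi+O(\varepsilon)).$$
By (2.7), $\varepsilon'=\varepsilon(\vartheta+O(\varepsilon))$. In (2.3) we have $Q/P=O(1)$ and $(1-\gamma)a'/(\mu'\ell')=-\frac18+O(\varepsilon)$. The next value of $\lambda$ is thus $\frac87+O(\varepsilon)$.

*Second step.* By (2.5), this step turns through $O(\varepsilon)$ and has length $d(\frac{10}7\sin\phi+O(\varepsilon))$. Take $y=s$ and $\gamma=1$. Then $a''=-d(\frac37\sin\phi+O(\varepsilon))$, while $\varepsilon''/\varepsilon'$ and $d''/d'$ are $1+O(\varepsilon)$.

*Third step.* Orient $t$ so that the turn is $O(\varepsilon)$. Then $\ell'''=a''+O(\varepsilon d)<0$. Take $y=\omega s$ and $\gamma=1$, so that $\eta'''=0$ and $\beta'''=1/\omega$.

The numbers $\varepsilon'''=\varepsilon''(1+O(\varepsilon))$ and $d'''=d''(1+O(\varepsilon))$ do not depend on $\omega$. By (2.6), $a'''=\hat a-\omega\ell'''$, where $\hat a=\ell'''+O(\varepsilon d)$ is also independent of $\omega$. The new index is therefore ready if
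$$\omega=\hat a/(\ell'''+\varepsilon'''d'''\cot\phi)=1+O(\varepsilon).$$

Repeat this cycle. At the start of cycle $j$ we have $\varepsilon\asymp\vartheta^j$ and $d\asymp\cos^j\phi$. In the three steps, $(f_k-f_{k+1})/P_k$, as defined by (2.2), equals $1$, $\frac27$ and $\frac12$ respectively, up to $O(\varepsilon)$.

The vector $g_k-x_k$ changes only in third steps, and then by $O(\varepsilon d)$. Translate the points so that its limit is zero. It then has a common value $e=O(\varepsilon d)$ at the three points from which the steps of a cycle start.

Put $c_k=f_k-\frac12\|x_k\|^2$. By (2.2), $c_k$ changes by $O(\varepsilon d^2)$ in each step. Normalizing so that $c_k\to0$ gives $c_k=O(\varepsilon d^2)$. In the first step $N-P/\gamma=O(\ell'^2)$, so more precisely
$$c_{k+1}=c_k+e^Ts_k+O(\varepsilon\ell'^2). \tag{4.8}$$

Up to $O(\varepsilon d)$, the first point of a cycle, its third point, and the first point of the next cycle have norms
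$$d\ >\ d\,(\cos^2\phi+\tfrac9{49}\sin^2\phi)^{1/2}\ >\ d\cos\phi .$$
Hence the first and third points of all cycles are centers of disjoint balls of radii $cd$. On these balls apply Lemma 4.1 with $L(x)=c_k+e^T(x-x_k)$ and $u=O(\varepsilon)$.

The second point of each cycle lies in the region where the cutoff about the first point equals 1. Its gradient is therefore already correct, and by (4.8) its value is wrong by $O(\varepsilon\ell'^2)$. Correct this by a second application of Lemma 4.1, with constant $L$, radius $\ell'/2$ and $u=O(\varepsilon)$.

In both applications $u/R^\nu=O(\varepsilon^{1-\nu}/d^\nu)$, which is bounded by the choice of $\phi$. Adding both corrections to $\frac12\|x\|^2$ gives $f$, and $q=(\cos\phi)^{1/3}$. □

## 5. The exact summability exponent in two variables

We now show that for $n=2$ the rate in Theorem 4.3(i) is critical throughout the range $1<\nu<2$. Let $f$ be of class $\nu\in(1,2]$ near a strong local minimizer, normalized as in Section 3.

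For small $x\ne0$, let $t=t(x)$ be the unit vector with $t^\perp=f'(x)/\|f'(x)\|$. Let $\Theta(x)$ be a local clockwise polar angle of $f'(x)$. Put
$$A=f''[t,t],\qquad R=\frac{\|f'\|}A,\qquad E=\frac{f''[t,t^\perp]}A-\frac{\|f'\|\,f'''[t,t,t]}{3A^2},\qquad W=\frac13\ln\frac R{\sqrt{2f}} .$$
Here $R$ is the radius of curvature of the level curve, and $E$ is, up to sign, its classical aberrancy. The proof rests on two facts: $\eta_k$ approximates $E$, and $E\,d\Theta$ is an exact differential along level curves.

**Lemma 5.1.** *We have $\partial_t\Theta=1/R$ and $\partial_tW=E/R$. Also $W,E=O(\|x\|)$ and $W'=O(1)$. For $\|v\|\le\|x\|/2$,*
$$\|W'(x+v)-W'(x)\|+\frac{|E(x+v)-E(x)|}{\|x\|}\le C\Big(\frac{\|v\|}{\|x\|}+\|v\|^{\nu-1}\Big).$$

**Proof.** Differentiation along $t$ gives $\partial_tt^\perp=t/R$ and $\partial_tt=-t^\perp/R$, so $\partial_t\Theta=1/R$. Furthermore $\partial_tf=0$, and
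$$\partial_t\ln\|f'\|=\frac{f''[t,t^\perp]}{\|f'\|},\qquad\partial_t\ln A=\frac{f'''[t,t,t]}A-\frac{2f''[t,t^\perp]}{\|f'\|}.$$
Hence $R\,\partial_tW=E$.

For the estimates, write $W=\frac16\ln(1+U/(2f))-\frac13\ln A$, where $U=\|f'\|^2-2f$. Since $U'=2(f''-I)f'$, the $j$th derivative of $U$ is $O(\|x\|^{3-j})$ for $j\le2$. The $j$th derivative of $t$ is $O(\|x\|^{-j})$ for $j\le2$. Also $A-1=(f''-I)[t,t]$, where $f''-I=O(\|x\|)$ has a bounded, $(\nu-1)$-Hölder derivative. The product rule gives the estimates for $W$. Those for $E=R\,\partial_tW$ follow. □

**Theorem 5.2.** *Let $n=2$, and let $f$ be of class $\nu\in(1,2]$ near a strong local minimizer $x_*$. Let a run of Iteration 2.1 converge to $x_*$. If $\nu<2$, assume (1.1) with $p=2\nu/(2-\nu)$. Then the convergence is q-superlinear.*

**Proof.** By (3.1) and Lemma 3.3, we have $\lambda_k\to1$, $\beta_k\to1$ and $\eta_k=O(\sigma_k)$. By (2.4) and Lemma 3.3, it suffices to prove that $\inf\varepsilon_k>0$.

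Orient $t_k$ so that $d_k\ge0$. Define $\alpha_k\in[-\pi/2,\pi/2]$ by $\sin\alpha_k=a_{k-1}/\|g_k\|$. Call step $k$ *slow* if $\varepsilon_{k-1}\le1/10$.

*Slow steps.* In a slow step $\|H_k\|\le1.1+o(1)$, so $\ell_k^2\le\lambda_k\|H_k\|P_k\le1.2P_k$. Hence
$$f_k-f_{k+1}\ge P_k-(\tfrac12+o(1))\ell_k^2\ge P_k/3 .$$
Evaluating $P_k=\lambda_kg_k^TH_kg_k$ by (2.4), we obtain
$$f_k-f_{k+1}\ge c\,(\sin^2\alpha_k+\varepsilon_{k-1})f_k. \tag{5.1}$$
In particular $\sigma_k\asymp\xi:=\|x_k\|\asymp\sqrt{f_k}$. Applying $\ln x\le x-1$ to (2.7) gives
$$\ln\frac{\varepsilon_{k-1}}{\varepsilon_k}\le-\tfrac12\sin^2\varphi_k+\eta_k\sin2\varphi_k+CZ_k,\qquad Z_k:=\varepsilon_{k-1}(f_{k-1}+f_k). \tag{5.2}$$

For a sufficiently small fixed $\tau>0$, define
$$\Lambda_k=-\ln\varepsilon_{k-1}-2W(x_k)-2E(x_k)\alpha_k+\tfrac1{32}\min\{\sin^2\alpha_k,\tau^2\}.$$
We claim that every slow step with $k$ large satisfies
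$$\Lambda_{k+1}-\Lambda_k\le C\big(Z_k+\sqrt{f_k}-\sqrt{f_{k+1}}+\xi^p\big), \tag{5.3}$$
where the term $\xi^p$ is absent if $\nu=2$.

*Steps with a large angle.* The term $\eta_k\sin2\varphi_k$ and the terms involving $W$ and $E$ are all $O(\xi)$. If $|\sin\varphi_k|>\tau$, the first term of (5.2) absorbs these and any increase in the last term of $\Lambda_k$. If $|\sin\alpha_k|>\tau$, the last term of $\Lambda_k$ cannot increase, and (5.1) gives $\xi\le C(\sqrt{f_k}-\sqrt{f_{k+1}})$. In both cases (5.3) holds.

*Steps with small angles.* Suppose that $|\sin\alpha_k|\le\tau$ and $|\sin\varphi_k|\le\tau$. From $\ell_k^2\le1.2P_k$ we get
$$|\ell_k|\le1.2\,\|g_k\|\,|\sin(\alpha_k+\varphi_k)|.$$
Since $0\le d_k=\|g_k\|\cos(\alpha_k+\varphi_k)+o(|\ell_k|)$, the angle $\varphi_k$ is near $0$ rather than near $\pi$. Put $m=|\alpha_k|+|\varphi_k|$. Then $\ell_k=O(\xi m)$ and $t_k=t(x_k)+O(m)$.

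By (2.5), $\ell_k(\cos\varphi_k-\eta_{k-1}\sin\varphi_k)=\lambda_k\beta_{k-1}a_{k-1}$. Hence $\ell_k=a_{k-1}(1+O(\tau^2)+o(1))$. Now (2.6) gives $|\sin\alpha_{k+1}|\le\frac14|\sin\alpha_k|+2|\sin\varphi_k|$, and so
$$\sin^2\alpha_{k+1}\le\tfrac18\sin^2\alpha_k+8\sin^2\varphi_k. \tag{5.4}$$

Put $\omega=\xi m+\xi^\nu m^{\nu-1}$, and evaluate $t,A,R,E$ and the derivatives of $f$ at $x_k$. The error formula for the trapezoidal rule gives
$$f_k-f_{k+1}=\tfrac12(N_k+P_k)+\tfrac1{12}f'''[s_k,s_k,s_k]+O(|\ell_k|^{2+\nu}).$$
Also $N_k-P_k/\gamma_k=-\ell_k^2(A+O(\xi m))$. Comparison with (2.2) yields
$$1-\gamma_k^{-2}=-\ell_k\Big(\frac{f'''[t,t,t]}{3A}+O(\omega/\xi)\Big).$$
We have $r_k=f''s_k+O(\ell_k^2)+(1-\gamma_k^{-2})g_k$ and $f''-I=O(\xi)$. Consequently
$$r_k^Tt_k=\ell_k(A+O(\xi m)),\qquad r_k^Tt_k^\perp=\ell_k(AE+O(\omega)),$$
and therefore $\eta_k=E+O(\omega)$.

The definitions of the angles and Lemma 5.1 give
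$$\begin{gathered}\alpha_k+\varphi_k-\alpha_{k+1}=\Theta(x_{k+1})-\Theta(x_k)=\ell_k/R+O(m^2),\\ W(x_{k+1})-W(x_k)=E\ell_k/R+O(m\omega),\qquad E(x_{k+1})=E+O(\omega).\end{gathered}$$
Since $\alpha_{k+1}=O(m)$ by (5.4), it follows that
$$\tfrac12\eta_k\sin2\varphi_k=W(x_{k+1})-W(x_k)+E(x_{k+1})\alpha_{k+1}-E(x_k)\alpha_k+O(m\omega).$$
Combining this with (5.2) and (5.4), we find
$$\Lambda_{k+1}-\Lambda_k\le-cm^2+C\xi m^2+C\xi^\nu m^\nu+CZ_k .$$
For small $\xi$, the term $C\xi m^2$ is absorbed by $-cm^2$. If $\nu=2$, so is $C\xi^\nu m^\nu$. If $\nu<2$, Young's inequality gives $C\xi^\nu m^\nu\le\frac12cm^2+C'\xi^{2\nu/(2-\nu)}$. This proves (5.3).

*Summation.* Consider a maximal block of consecutive slow steps beyond a fixed large index. At every step of the block but the first, (5.1) gives
$$Z_k\le(f_{k-1}-f_k)+C(f_k-f_{k+1}).$$
So the right side of (5.3), summed over the block, is bounded independently of the block.

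Every block, except possibly the first, follows a step that is not slow. By (2.7), $1/\varepsilon_{k-1}$ is therefore uniformly bounded at the starts of the blocks. Since $\Lambda_k+\ln\varepsilon_{k-1}$ is bounded, we conclude that $\inf\varepsilon_k>0$. □

Theorem 4.3(i), with $\zeta=(2-\nu)/(2\nu)$, shows that no larger $p$ is possible. Putting $\alpha=\nu-1$ gives the third row of the table in Section 1. The same proof also measures the cost of using function values.

**Corollary 5.3.** *Let $n=2$, and let $f$ be of class 1 near a strong local minimizer $x_*$. Every infinite sequence of the classical DFP method with unit steps and positive definite matrices that converges to $x_*$ does so q-superlinearly.*

**Proof.** Here $\gamma_k=\lambda_k=1$ and $r_k=y_k$. Repeat the preceding proof with
$$E=f''[t,t^\perp]/A,\qquad W=\ln\big(\|f'\|/\sqrt{2f}\big),\qquad\omega=\xi m .$$
The identity $\partial_tW=E/R$ still holds. The Lipschitz continuity of $f''$ gives the estimates of Lemma 5.1 without the term $\|v\|^{\nu-1}$, and it gives $\eta_k=E+O(\omega)$ directly. Thus (5.3) holds without the term $\xi^p$. □

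In two variables, then, convergence alone implies q-superlinear convergence for the classical DFP method on functions of class 1. On the scale of Definition 2.3, the DFP generalizer has this property on functions of class 2 and on no lower class.
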